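# OPTIMAL CONTROL OF OBSTACLE PROBLEMS: MULTIPLIERS FOR LOCALIZED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat an elliptic obstacle problem in dimension at most three, with Lipschitz coefficients and $L^2$ data. The control acts on an arbitrary measurable set and may be bounded from below. We delete the obstacle wherever no admissible control makes it exert a force, which changes no state. For the reduced obstacle, the Mignot–Puel system (strong stationarity) is equivalent to first order optimality and determines a unique adjoint state. No qualification condition and no sign condition on the load are needed. We deduce necessary and sufficient conditions for the system to hold with the original obstacle. In dimensions two and three, but not in dimension one, the rule extends in Fritz John form to finitely many further constraints. Neumann boundary controls are covered for a model operator when the state is continuous. Upper bounds on the control cannot be allowed in general.

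**Résumé.** Pour un problème d'obstacle elliptique en dimension au plus trois, à coefficients lipschitziens et données $L^2$, avec un contrôle localisé et éventuellement minoré, le système de Mignot–Puel caractérise l'optimalité au premier ordre dès que l'on supprime la partie de l'obstacle qui n'exerce jamais de force.

**AMS Subject Classification.** 49J40, 49K20, 35B60.

*Keywords and phrases:* Obstacle problem, localized control, strong stationarity, unique continuation.

## 1. INTRODUCTION

An actuator rarely covers the whole domain $\Omega$ on which an obstacle problem is posed. We study controls supported in a subset $\omega$ and ask whether first order optimality can still be expressed, without loss, by one adjoint state subject to sign conditions. For controls filling $L^2(\Omega)$ this is achieved by the system of Mignot and Puel, now called strong stationarity.

The known approaches give the following information.

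- *Conical differentiation* (Mignot [10]; see also [11, 13]) yields the system when the controls are dense in $H^{-1}(\Omega)$. This excludes any $\omega$ that misses an open set. Mignot's weaker sufficient condition, recalled in [3, Sect. 2.2.2], involves the unknown optimum.
- *Finite dimensional analysis* (Bergounioux and Mignot [3]) shows that the system is equivalent to the Lagrange system, and that it can fail for a three-node Laplacian controlled at one node. For $M$-matrices, and a load that is nonnegative off the control region, these authors recover multipliers by dropping the constraints there [3, Th. 2.5]. That theorem is our starting point.
- *Linear independence conditions* give strong stationarity in finite dimension (Scheel and Scholtes [14]) and, in the form of surjectivity conditions, in Banach spaces (Wachsmuth [17]). Clason, Domínguez Corella and Jauhiainen [4] use observability in this role for a bilevel problem. These are hypotheses on the solution.
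- *Control bounds* are treated by Wachsmuth [16] for $\omega=\Omega$, under sign conditions on the bounds. He gives counter-examples when these conditions fail.
- *Penalization* (Barbu [2], Ito and Kunisch [9], Wachsmuth [18]) applies to general control sets, but its systems can hold at points that admit a descent direction.

We work in dimension at most three, with Lipschitz coefficients, $L^2$ data, any measurable $\omega$ and any lower bound on the control. Our main result (Th. 2.2) is that the only obstruction to the Mignot–Puel system is a redundant part of the obstacle. This part depends neither on the cost nor on the optimum. Once it is deleted, the system holds at every local minimizer. Thus the counter-example of [3] has no analogue for these continuous problems, and the sign condition of [3, Th. 2.5] is not needed for them.

We then decide when the deletion is unnecessary. If the lower bound belongs to $L^2(\omega)$, the original system holds for all $C^1$ costs exactly when the lowest state satisfies strict complementarity (Th. 2.5). In dimensions two and three we also allow finitely many further constraints, with no independence assumption (Th. 2.6).

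The passage from a density property to an adjoint state is Mignot's argument, in the form suggested by [14, 17]. The new point is that, after the deletion, this density property always holds. It follows from unique continuation and a comparison principle for the contact forces. Theorem 2.6 uses a convexity property in the spirit of Lyapunov's theorem. The role of sets of small capacity there is reminiscent of Harder and Wachsmuth [8].

Section 2 gives the results for distributed controls and Section 3 those for boundary controls. All proofs are in Section 4.

## 2. DISTRIBUTED CONTROLS

### 2.1. Problem statement

The state $y(v)$ is the solution to

$$
y\in K=\{\varphi\in V \mid \varphi\ge\psi \text{ a.e.}\},\qquad a(y,\varphi-y)\ge (f+v,\varphi-y)\quad\forall\varphi\in K. \tag{2.1}
$$

The following assumptions hold throughout Section 2.

- $\Omega\subset\mathbb R^k$, $k\le3$, is a bounded Lipschitz domain and $V=H^1_0(\Omega)$. We write $(\cdot,\cdot)$ for the $L^2$ product and $\langle\cdot,\cdot\rangle$ for the duality between $V'$ and $V$.
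- The bilinear form is
$$
a(y,\varphi)=\int_\Omega\Big(\sum_{i,l}a_{il}\,\partial_iy\,\partial_l\varphi+\sum_i b_i\,\partial_iy\,\varphi+c\,y\varphi\Big)dx=\langle Ay,\varphi\rangle .
$$
The matrix $(a_{il})$ is symmetric and uniformly positive definite, $a_{il}$ and $b_i$ are Lipschitz, and $c$ is bounded. On $V$ the form has norm $M$ and is coercive with constant $\alpha>0$. The adjoint of $A$ is $A^*$.
- $f\in L^2(\Omega)$, $\psi\in H^1(\Omega)$, $\psi\le0$ on $\partial\Omega$, and $A\psi\in L^2(\Omega)$.
- $\omega\subset\Omega$ and $u_a:\omega\to[-\infty,+\infty)$ are measurable, and
$$
U_{ad}=\{v\in L^2(\omega)\mid v\ge u_a\}
$$
is not empty. Controls are extended by zero outside $\omega$.

Given $J:V\times L^2(\omega)\to\mathbb R$ of class $C^1$, we consider

$$
\min_{v\in U_{ad}}J(y(v),v). \tag{2.2}
$$

We use two classical results. First, the contact force $\xi(v)=Ay(v)-f-v$ satisfies

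$$
0\le\xi(v)\le(f+v-A\psi)^-,\qquad \xi(v)\,(y(v)-\psi)=0\quad\text{a.e.}, \tag{2.3}
$$

where $t^-=\max(-t,0)$; see [15, Th. 4.32]. Hence $y(v)-\psi\in H^2_{loc}(\Omega)\subset C(\Omega)$.

Fix $u\in U_{ad}$ and set

$$
\bar y=y(u),\qquad \bar\xi=\xi(u),\qquad j=J_y(\bar y,u),\qquad g=J_v(\bar y,u),\qquad I=\{\bar y>\psi\}.
$$

The set $I$ is open. The second result is Mignot's theorem [10, Sect. 3], also stated in [12, Th. 2.9]. The critical cone is

$$
S=\overline{\mathbb R^+(K-\bar y)\cap\bar\xi^\perp}=\{\varphi\in V\mid \varphi\ge0\text{ q.e. on }\Omega\setminus I,\ \ \bar\xi\varphi=0\text{ a.e.}\}, \tag{2.4}
$$

where q.e. means outside a set of zero capacity. The state map is Lipschitz from $V'$ to $V$. It has a directional derivative $Th$ at $u$ in each direction $h$, characterized by

$$
Th\in S,\qquad a(Th,\varphi-Th)\ge(h,\varphi-Th)\quad\forall\varphi\in S. \tag{2.5}
$$

Let $\omega_0=\{x\in\omega\mid u(x)>u_a(x)\}$. The cone $\mathcal C_0=\mathbb R^+(U_{ad}-u)$ is dense in

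$$
\mathcal C=\{h\in L^2(\omega)\mid h\ge0\text{ a.e. on }\omega\setminus\omega_0\},
$$

as the approximations $\max(h,-n(u-u_a))$ show. We call $u$ **stationary** if

$$
\langle j,Th\rangle+(g,h)\ge0\qquad\forall h\in\mathcal C. \tag{2.6}
$$

Every local minimizer of (2.2) is stationary.

For a closed convex cone $Q\subset V$, the optimality system $\mathcal{OS}(Q)$ is

$$
\begin{cases}
p\in Q,\\
a(\varphi,p)\le\langle j,\varphi\rangle&\forall\varphi\in Q,\\
(p+g,v-u)\ge0&\forall v\in U_{ad}.
\end{cases} \tag{2.7}
$$

The Mignot–Puel system is $\mathcal{OS}(S)$. Without control bounds it is the system $(\mathcal{OS})_1$ of [3].

### 2.2. Main results

#### 2.2.1. The effective obstacle

Let $E$ be the essential union of the sets $\{\xi(v)>0\}$, $v\in U_{ad}$. Up to a null set, it is the smallest measurable set outside which every admissible contact force vanishes. Define

$$
K_E=\{\varphi\in V\mid\varphi\ge\psi\text{ a.e. on }E\},\qquad W=\{z\in V\mid z=0\text{ a.e. on }E\}.
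$$

By (2.3), replacing $K$ with $K_E$ in (2.1) does not change $y(v)$ for any $v\in U_{ad}$. The identity $\varphi=\max(\varphi,\psi)-(\psi-\varphi)^+$ gives $K_E=K+W$. Since $W\subset\bar\xi^\perp$, the cone (2.4) of the reduced problem is

$$
\widehat S=\overline{\mathbb R^+(K_E-\bar y)\cap\bar\xi^\perp}=\overline{S+W}. \tag{2.8}
$$

The set $E$ can be found from the data.

**Proposition 2.1.** *Up to null sets, the following hold.*

i) *$E=\bigcup_n\{\xi(v_n)>0\}$, where $v_n=\max(u_a,-n)$. If $u_a\in L^2(\omega)$, then $E=\{\xi(u_a)>0\}$.*

ii) *If $\omega$ is open and $u_a=-\infty$, then $\omega\subset E$. If also $f\ge A\psi$ a.e. outside $\omega$, then $E=\omega$.*

iii) *If $\psi=0$, $f<0$ a.e. outside $\omega$ and $f+u_a<0$ a.e. in $\omega$, then $E=\Omega$.*

#### 2.2.2. Existence of multipliers

Let $I_1$ be the union of the connected components of $I$ that meet $\omega_0$ in a set of positive measure. Put

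$$
R=\omega_0\cup I_1\cup\{\bar\xi>0\},\qquad Z=\{z\in V\mid z=0\text{ a.e. on }R\}. \tag{2.9}
$$

**Theorem 2.2.** *Under the assumptions of Section 2.1, let $u\in U_{ad}$. Then $\widehat S=S+Z$, and the following are equivalent:*

i) *$u$ is stationary;*

ii) *$\mathcal{OS}(\widehat S)$ has a solution $p$.*

*This solution is unique and satisfies $\|p\|_V\le\alpha^{-1}\|j\|_{V'}$. In particular, it exists at every local minimizer of (2.2).*

The formula $\widehat S=S+Z$ lets one write the system without computing $E$. A function belongs to $\widehat S$ exactly when it agrees on $R$ with an element of $S$.

When $E=\omega$, as in Proposition 2.1 ii), we obtain the continuous counterpart of the reduction in [3, Th. 2.5]. In case iii) nothing is deleted, so the original Mignot–Puel system holds however small $\omega$ is.

**Remark 2.3.** We do not assert the existence of a scalar multiplier for the constraint $(y-\psi,\xi)=0$. It can fail to exist even for $\omega=\Omega$ [3, Sect. 3.2].

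#### 2.2.3. Comparison with the known optimality systems

**Theorem 2.4.** *Let $u$ be stationary and let $p$ be given by Theorem 2.2.*

i) *Suppose that $p'\in V$ satisfies $\bar\xi p'=0$, $A^*p'=j$ in $I$, and $p'=-g$ a.e. on $\omega_0$. Then $p'=p$ a.e. on $R\cup E$.*

ii) *$\mathcal{OS}(S)$ has a solution if and only if $p\in S$. In that case $p$ is its largest solution.*

The three conditions in i) are the equality conditions of the usual penalization systems. When $E=\Omega$, any adjoint state satisfying them at a local minimizer therefore has all the Mignot–Puel signs.

**Theorem 2.5.**

i) *Let $u\in U_{ad}$. The system $\mathcal{OS}(S)$ is solvable for every $C^1$ cost having $u$ as a local minimizer if and only if $W\subset H^1_0(I)$.*

ii) *Suppose that $u_a\in L^2(\omega)$. The system $\mathcal{OS}(S)$ is solvable at every local minimizer of every $C^1$ cost if and only if the critical cone at $y(u_a)$ is a vector space.*

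The condition in ii) is strict complementarity, in the sense of capacity, for a single obstacle problem determined by the data. A particular cost may of course satisfy $\mathcal{OS}(S)$ without it, as in [16].

#### 2.2.4. Further constraints

We now add to (2.2) the constraints

$$
G_i(y(v),v)\le0\quad(1\le i\le m),\qquad Hv=b, \tag{2.10}
$$

where the $G_i$ are $C^1$ on $V\times L^2(\omega)$, $H\in\mathcal L(L^2(\omega),\mathbb R^r)$ and $b\in\mathbb R^r$. The set $E$ and the cone $\widehat S$ are still defined from $U_{ad}$ alone.

**Theorem 2.6.** *Let $k\in\{2,3\}$ and let $u$ be a local minimizer of (2.2) under (2.10). There are $\lambda_0,\dots,\lambda_m\ge0$ and $\eta\in\mathbb R^r$, not all zero, such that $\lambda_iG_i(\bar y,u)=0$ for $i\ge1$ and $\mathcal{OS}(\widehat S)$ is solvable with $J$ replaced by*

$$
\lambda_0J+\sum_{i=1}^m\lambda_iG_i+\eta\cdot Hv. \tag{2.11}
$$

*One has $\lambda_0>0$ if $H\mathcal C_0=\mathbb R^r$ and some $h\in\mathcal C_0$ satisfies $Hh=0$ and $DG_i(\bar y,u)(Th,h)<0$ for every active $G_i$.*

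For example, one can take $\lambda_0=1$ for the control set $\{v\ge0,\ \int_\omega v\le1\}$, and for every closed subspace of finite codimension in $L^2(\omega)$.

#### 2.2.5. Counter-examples

**Proposition 2.7.**

i) *Theorem 2.6 is false for $k=1$.*

ii) *If $U_{ad}$ is defined by an upper bound, $\mathcal{OS}(\widehat S)$ may have no solution at a minimizer.*

The second phenomenon goes back to [16]. A partial positive result for upper bounds is given in Remark 4.4.

Theorem 2.2 also fails on a grid. In the example of [3, Sect. 4.1.1], a sufficiently negative control makes all three forces positive, so nothing can be deleted. At the optimum the force is zero. The vector $(1,0,-1)$ vanishes at the control node and solves the homogeneous adjoint equation on the non-contact set, yet it is not zero on $E$. Lemmas 4.1 and 4.2 below exclude this in the continuum.

## 3. BOUNDARY CONTROLS

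### 3.1. Problem statement

Let $\Omega\subset\mathbb R^k$, $k\in\{2,3\}$, be a bounded $C^\infty$ domain, and take

$$
V=H^1(\Omega),\qquad a(y,\varphi)=\int_\Omega(\nabla y\cdot\nabla\varphi+y\varphi)\,dx,\qquad\psi=0.
$$

Let $\sigma$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\partial\Omega$. We take $f\in L^2(\sigma)$ and any $\sigma$-measurable $\omega\subset\overline\Omega$. The choice $\omega\subset\partial\Omega$ gives a Neumann control.

We repeat the definitions of Section 2 with $\overline\Omega$ in place of $\Omega$ and $\sigma$ in place of Lebesgue measure. Functions of $V$ are represented on $\partial\Omega$ by their traces. Open sets and components are taken relative to $\overline\Omega$.

### 3.2. Main result

**Theorem 3.1.** *In this setting, Theorems 2.2 and 2.6 hold at every $u$ whose state is continuous on $\overline\Omega$. This continuity is automatic for $k=2$.*

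## 4. PROOFS

### 4.1. Preliminary results

Besides (2.3)–(2.5), we use three standard facts.

**Locality.** If $\varphi_1=\varphi_2$ a.e. on $\{\chi\ne0\}$, then $a(\varphi_1,\chi)=a(\varphi_2,\chi)$ and $a(\chi,\varphi_1)=a(\chi,\varphi_2)$. This holds because the gradient of an $H^1$ function vanishes a.e. on its zero set.

**Open sets.** For open $D\subset\Omega$, the space $H^1_0(D)$ consists of the functions of $V$ that vanish q.e. outside $D$; see [6, Sect. 4.4]. If $D'$ is a union of components of $D$, multiplication by $1_{D'}$ maps $H^1_0(D)$ into $H^1_0(D')$. This is clear for test functions and follows in general by density.

**Unique continuation.** If $D$ is open and connected, $q\in H^1_{loc}(D)$ solves $A^*q=0$, and $q$ vanishes on a subset of positive measure, then $q=0$ in $D$.

We recall the reduction to the classical theorem, following the idea of [5]. The local boundedness estimate gives, for small concentric balls,

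$$
\int_{B_t}q^2\le C\,\frac{|B_t\cap\{q\ne0\}|}{|B_t|}\int_{B_{2t}}q^2 .
$$

At a density point of the zero set the quotient tends to zero, so $q$ vanishes to infinite order there. For Lipschitz principal coefficients and bounded lower order coefficients, a solution with such a zero vanishes identically [1, 7].

The first lemma says that, away from the components reached by the control, no admissible control can increase the contact force.

**Lemma 4.1.** *Let $v\in U_{ad}$. Then*

i) *$y(v)\ge\bar y$ a.e. outside $I_1$;*

ii) *$(\xi(v),z)\le(\bar\xi,z)$ for every $z\in V$ with $z\ge0$ and $z=0$ a.e. on $\omega_0\cup I_1$.*

*Consequently $Z\subset W$.*

*Proof.* Put $d=y(v)-\bar y$. Then

$$
Ad=(v-u)+\xi(v)-\bar\xi,\qquad v-u\ge0\ \text{ a.e. outside }\omega_0. \tag{4.1}
$$

Let $I_0=I\setminus I_1$. It has countably many components, so $I_0\cap\omega_0$ is a null set.

Since $0\le d^-\le\bar y-\psi$, we have $d^-\in H^1_0(I)$. Hence $e=1_{I_0}d^-$ belongs to $H^1_0(I_0)$, and $(\bar\xi,e)=0$. Locality and (4.1) give

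$$
-a(e,e)=a(d,e)=(v-u,e)+(\xi(v),e)\ge0.
$$

Thus $e=0$. As $d^-$ also vanishes outside $I$, this proves i).

Let $z$ be as in ii) and set $z_n=(z-nd^+)^+$. Then

$$
0\le z_n\le z,\qquad 0\le z-z_n\le nd^+\le n\,(y(v)-\psi).
$$

By (2.3), $(\xi(v),z)=(\xi(v),z_n)$. The set $\{z_n>0\}$ lies a.e. outside $I_1$, so i) gives $d=d^+=(z-z_n)/n$ on it. By locality,

$$
a(d,z_n)=\frac1n\,a(z-z_n,z_n)\le\frac1n\big(M\|z\|_V\|z_n\|_V-\alpha\|z_n\|_V^2\big)\le\frac{M^2\|z\|_V^2}{4\alpha n}. \tag{4.2}
$$

Testing (4.1) with $z_n$, we obtain

$$
(\xi(v),z)=(\bar\xi,z_n)+a(d,z_n)-(v-u,z_n)\le(\bar\xi,z)+\frac{M^2\|z\|_V^2}{4\alpha n}.
$$

Letting $n\to\infty$ proves ii).

Finally, if $z\in Z$, then ii) applied to $|z|$ gives $(\xi(v),|z|)=0$ for every $v\in U_{ad}$. Hence $z=0$ a.e. on $E$. □

Define

$$
L=H^1_0(I)+Z,\qquad X=L\times\{\beta\bar\xi\mid\beta\in L^\infty\}\times L^2(\omega_0),\qquad \varrho(w,\zeta,h)=Aw-\zeta-h.
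$$

**Lemma 4.2.** *If $q\in V$ satisfies*

$$
\bar\xi q=0,\qquad q=0\text{ a.e. on }\omega_0,\qquad a(\varphi,q)=0\quad\forall\varphi\in H^1_0(I), \tag{4.3}
$$

*then $q\in Z$. Moreover, $\varrho(X)$ is dense in $V'$.*

*Proof.* Unique continuation in each component of $I_1$ gives $q=0$ on $I_1$, so $q\in Z$.

If $q$ annihilates $\varrho(X)$, it satisfies (4.3) and $a(z,q)=0$ for all $z\in Z$. Taking $z=q$ gives $q=0$. □

For a convex cone $Q\subset V$, let $Q^+$ be the set of $\zeta\in V'$ that are nonnegative on $Q$. We call $(w,\zeta)$ a **$Q$-pair** if $w\in Q$, $\zeta\in Q^+$ and $\langle\zeta,w\rangle=0$. Two $Q$-pairs satisfy $\langle\zeta-\zeta',w-w'\rangle\le0$, so coercivity gives

$$
\alpha\|w-w'\|_V\le\|(Aw-\zeta)-(Aw'-\zeta')\|_{V'}. \tag{4.4}
$$

We call $(w,\zeta,h)$ an **admissible triple** if $(w,\zeta)$ is an $\widehat S$-pair and $h\in\mathcal C$.

**Lemma 4.3.**

i) *For $h\in\mathcal C$, $(Th,\,ATh-h)$ is an $\widehat S$-pair.*

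ii) *Every admissible triple satisfies $\alpha\|Th-w\|_V\le\|\varrho(w,\zeta,h)\|_{V'}$.*

iii) *The sum of an admissible triple and an element of $X$ is admissible.*

*Proof.* By (2.5), $(Th,ATh-h)$ is an $S$-pair. For $z\in W$ and $v\in U_{ad}$ we have $a(y(v),z)=(f+v,z)$. Differentiation gives $a(Th,z)=(h,z)$ for $h\in\mathcal C_0$, and then for $h\in\mathcal C$ by continuity. So $ATh-h$ vanishes on $W$, and i) follows from (2.8).

Assertion ii) follows from i) and (4.4).

For iii), Lemma 4.1 shows that $L$ is a vector space contained in $\widehat S$. Hence every element of $\widehat S^+$ vanishes on $L$. Also, every $\beta\bar\xi$ vanishes on $\widehat S$, and $\mathcal C+L^2(\omega_0)=\mathcal C$. These three facts give the claim. □

### 4.2. Proof of Theorem 2.2

Write $\Phi(w,\zeta,h)=\langle j,w\rangle+(g,h)$ and $c_0=\alpha^{-1}\|j\|_{V'}$.

**From stationarity to the optimality system.** By (2.6) and Lemma 4.3 ii), every admissible triple $\tau$ satisfies

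$$
\Phi(\tau)\ge-c_0\|\varrho(\tau)\|_{V'}. \tag{4.5}
$$

If $\tau\in X$, both $\tau$ and $-\tau$ are admissible, so $|\Phi(\tau)|\le c_0\|\varrho(\tau)\|_{V'}$. Thus $\varrho(\tau)\mapsto\Phi(\tau)$ is a well defined bounded linear form on the dense subspace $\varrho(X)$. There is therefore $p\in V$ with $\|p\|_V\le c_0$ and

$$
\Phi(\tau)=\langle\varrho(\tau),p\rangle\qquad\forall\tau\in X.
$$

Now let $\tau$ be any admissible triple. By Lemma 4.2, choose $\tau_n\in X$ with $\varrho(\tau_n)\to-\varrho(\tau)$. Apply (4.5) to $\tau+\tau_n$ and pass to the limit:

$$
\Phi(\tau)-\langle\varrho(\tau),p\rangle\ge0.
$$

We make three choices of $\tau$.

- For $\tau=(\varphi,0,0)$ with $\varphi\in\widehat S$, we get $a(\varphi,p)\le\langle j,\varphi\rangle$.
- For $\tau=(0,\zeta,0)$ with $\zeta\in\widehat S^+$, we get $\langle\zeta,p\rangle\ge0$. Hence $p\in\widehat S$ by the bipolar theorem.
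- For $\tau=(0,0,h)$ with $h\in\mathcal C$, we get $(p+g,h)\ge0$.

So $p$ solves $\mathcal{OS}(\widehat S)$.

**From the optimality system to stationarity.** Let $p$ be a solution and let $h\in\mathcal C$. Lemma 4.3 i) gives

$$
\langle j,Th\rangle\ge a(Th,p)=(h,p)+\langle ATh-h,p\rangle\ge(h,p)\ge-(g,h).
$$

**Uniqueness.** Every solution satisfies $\bar\xi p=0$, $p=-g$ a.e. on $\omega_0$, and $a(\ell,p)=\langle j,\ell\rangle$ for $\ell\in L$. The difference of two solutions therefore annihilates $\varrho(X)$, and is zero.

**Description of the cone.** We first check that

$$
S+Z=\{\varphi\in V\mid\bar\xi\varphi=0,\ \ \varphi^-\in H^1_0(I_1)\oplus Z\}. \tag{4.6}
$$

If $\varphi$ belongs to the right-hand side, then $\varphi^+\in S$, so $\varphi=\varphi^+-\varphi^-\in S+Z$.

Conversely, let $\varphi=s+z$ with $s\in S$ and $z\in Z$. Then $s^-\in H^1_0(I)$, so $\ell=1_{I_1}s^-\in H^1_0(I_1)$. Up to a null set, $R\setminus I_1$ lies outside $I$. Hence $\varphi^-=s^-=\ell$ a.e. on $R$, that is, $\varphi^--\ell\in Z$. This proves (4.6).

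The closed spaces $H^1_0(I_1)$ and $Z$ are orthogonal in $H^1$, and $\varphi\mapsto\varphi^-$ is continuous. So $Q=S+Z$ is a closed convex cone. By Lemma 4.1, $Q\subset\widehat S$. It remains to prove $W\subset Q$.

Let $\zeta\in Q^+$, and choose $(\ell_n,\kappa_n,h_n)\in X$ with $A\ell_n-\kappa_n-h_n\to\zeta$. Both $(\ell_n,\zeta+\kappa_n)$ and $(Th_n,ATh_n-h_n)$ are $Q$-pairs. By (4.4), $Th_n-\ell_n\to0$, and therefore

$$
(ATh_n-h_n)-\kappa_n\to\zeta.
$$

The left-hand side vanishes on $W$, so $\zeta$ does too. The bipolar theorem gives $W\subset Q$. □

**Remark 4.4.** Suppose that an upper bound $v\le u_b$ is also imposed. Set $\omega_0=\{u_a<u<u_b\}$ and $\mathcal C=\overline{\mathcal C_0}$. Then Theorem 2.2 remains true at every $u$ for which $\{u_a<u=u_b\}\subset R$ up to a null set.

Indeed, the proof of $Z\subset W$ uses only that $v\ge u$ a.e. outside $R$. The rest of the proof uses only that $\mathcal C$ is a convex cone containing $L^2(\omega_0)$.

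### 4.3. Proof of Proposition 2.1

i) Apply Lemma 4.1 with any $v'\in L^2(\omega)$ serving both as lower bound and as reference control. Then $\omega_0=I_1=\emptyset$, and we get

$$
v\ge v'\quad\Longrightarrow\quad y(v)\ge y(v')\ \text{ and }\ \xi(v)\le\xi(v'). \tag{4.7}
$$

This settles the case $u_a\in L^2(\omega)$.

In general $v_n\in U_{ad}$, so $E'=\bigcup_n\{\xi(v_n)>0\}$ is contained in $E$. Let $v\in U_{ad}$. By (4.7), the forces $\xi(\max(v,-n))$ vanish outside $E'$. They are bounded in $L^2$ by (2.3) and converge to $\xi(v)$ in $V'$, hence weakly in $L^2$. So $\xi(v)$ vanishes outside $E'$.

ii) Let $B$ be a ball with closure in $\omega$. Choose $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on $B$. Put

$$
y=y(0)-\chi\,(y(0)-\psi),\qquad v=1_\omega\,(Ay-f)-1_B .
$$

Then $y\in K$ and $v\in L^2(\omega)$. The function $Ay-f-v=1_B+1_{\Omega\setminus\omega}\,\xi(0)$ is nonnegative and vanishes where $y>\psi$. Hence $y=y(v)$ and $B\subset E$.

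If $f\ge A\psi$ outside $\omega$, then (2.3) gives $E\subset\omega$.

iii) The control $v=\max(u_a,-f-1)$ is admissible, and $f+v<0$ a.e. in $\Omega$. So $y(v)=0$ and $\xi(v)>0$ a.e. □

### 4.4. Proofs of Theorems 2.4 and 2.5

*Proof of Theorem 2.4.* In i), the function $q=p'-p$ satisfies (4.3). Hence $q\in Z\subset W$, which is the assertion.

For ii), if $p\in S$, then $p$ solves $\mathcal{OS}(S)$ because $S\subset\widehat S$.

Conversely, let $p'$ solve $\mathcal{OS}(S)$. It satisfies the hypotheses of i), so $q=p'-p\in W$ and $q^+\in W\cap S$. Therefore

$$
a(q^+,p')\le\langle j,q^+\rangle=a(q^+,p).
$$

By locality, $a(q^+,q^+)=a(q^+,q)\le0$. Thus $p\ge p'$ a.e., hence q.e. It follows that $p\ge0$ q.e. outside $I$, and $p\in S$. □

*Proof of Theorem 2.5.* i) Since $W$ is a vector space, (2.4) shows that $W\subset H^1_0(I)$ is equivalent to $W\subset S$. If this holds, then $\widehat S=S$ and Theorem 2.2 applies.

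Otherwise choose $P\in W\setminus S$ and take

$$
J(y,v)=a(y,P)-(v,P)+\tfrac12\|v-u\|_{L^2}^2.
$$

For $v\in U_{ad}$ we have $J(y(v),v)=(f,P)+\frac12\|v-u\|^2_{L^2}$, so $u$ is the global minimizer. The solution to $\mathcal{OS}(\widehat S)$ is $p=P$. By Theorem 2.4, $\mathcal{OS}(S)$ has no solution.

ii) The space $W$ does not depend on $u$. By (4.7), the set $I$ is smallest for $u=u_a$. So the condition in i) holds for every $u$ if and only if it holds for $u_a$.

At $u=u_a$, Proposition 2.1 gives $W=\{z\in V\mid\bar\xi z=0\}$, which contains $S$. If $W\subset S$, then $S=W$ is a vector space. Conversely, $z^+$ and $z^-$ belong to $S$ for every $z\in W$. So $W\subset S$ whenever $S$ is a vector space. □

### 4.5. Proof of Theorem 2.6

Although $T$ is nonlinear, its graph looks convex when tested against finitely many linear forms.

**Lemma 4.5.** *Let $k\in\{2,3\}$, and let $\Psi:V\times L^2(\omega)\to\mathbb R^s$ be linear and continuous. Then*

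$$
\mathcal G=\overline{\{\Psi(Th,h)\mid h\in\mathcal C\}}
$$

*is a convex cone.*

*Proof.* The set

$$
\mathcal M=\{(w,h)\in\widehat S\times\mathcal C\mid Aw-h\in\widehat S^+\}
$$

is a convex cone, and it contains every $(Th,h)$ with $h\in\mathcal C$. It suffices to prove $\Psi(\mathcal M)\subset\mathcal G$. Fix $(w,h)\in\mathcal M$ and put $\zeta=Aw-h$.

*Step 1: reduction to finitely many conditions.* Let $Y$ be the closure in $V'\times\mathbb R^s$ of

$$
\{(\varrho(\ell,\kappa,h'),\,\Psi(\ell,h'))\mid(\ell,\kappa,h')\in X\}.
$$

By Lemma 4.2, an element of $Y^\perp\subset V\times\mathbb R^s$ whose second component is zero must vanish. So $\dim Y^\perp\le s$. Let $P$ be the projection of $Y^\perp$ on $V$. Then $\dim P\le s$, and

$$
\rho\in V',\quad \rho|_P=0\quad\Longrightarrow\quad(\rho,0)\in Y. \tag{4.8}
$$

*Step 2: concentration of $\zeta$.* Multiplication by a nonnegative Lipschitz function preserves $S$ and $W$. It therefore preserves $\widehat S$ and, by duality, $\widehat S^+$.

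For $\delta>0$, take a finite smooth partition of unity $(\chi_\nu)$ on $\overline\Omega$, subordinate to balls of radius $\delta$ centred in $\overline\Omega$. We have $\zeta|_P=\sum_\nu(\chi_\nu\zeta)|_P$ in a space of dimension at most $s$. By Carathéodory's theorem for cones, there is a nonnegative combination $\chi^\delta$ of at most $s$ of the $\chi_\nu$ such that

$$
\zeta_\delta=\chi^\delta\zeta\in\widehat S^+,\qquad(\zeta_\delta-\zeta)|_P=0. \tag{4.9}
$$

The support of $\chi^\delta$ lies in $s$ balls of radius $\delta$. Along a sequence $\delta\to0$, their centres converge to points $x_1,\dots,x_s\in\overline\Omega$.

*Step 3: restoring complementarity.* Bounded functions are dense in $\widehat S$, because truncation preserves $S$ and $W$. Since $k\ge2$, there are Lipschitz functions $0\le\theta_n\le1$ that vanish near $x_1,\dots,x_s$ and tend to $1$ in $H^1(\Omega)$. For bounded $\varphi\in V$ we have $\theta_n\varphi\to\varphi$ in $V$.

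Given $\varepsilon>0$, we can therefore find $w_\varepsilon\in\widehat S$ that vanishes near these points and satisfies $\|w_\varepsilon-w\|_V\le\varepsilon$. Fix $\delta$ in the sequence so small that $\chi^\delta w_\varepsilon=0$. Then $(w_\varepsilon,\zeta_\delta,h)$ is an admissible triple.

*Step 4: conclusion.* By (4.8) and (4.9), there are $(\ell_n,\kappa_n,h_n)\in X$ with

$$
\varrho(\ell_n,\kappa_n,h_n)\to\zeta_\delta-\zeta,\qquad\Psi(\ell_n,h_n)\to0.
$$

The triples $(w_\varepsilon+\ell_n,\ \zeta_\delta+\kappa_n,\ h+h_n)$ are admissible, and their images under $\varrho$ converge to $A(w_\varepsilon-w)$. By Lemma 4.3 ii),

$$
\limsup_n\|T(h+h_n)-w-\ell_n\|_V\le(1+M/\alpha)\,\varepsilon.
$$

So $\Psi(w,h)$ lies within distance $\|\Psi\|(1+M/\alpha)\varepsilon$ of $\mathcal G$. Since $\varepsilon$ is arbitrary, the lemma follows. □

*Proof of Theorem 2.6.* Give the inactive constraints the multiplier zero and discard them. Let $\Psi_1(w,h)\in\mathbb R^{1+m}$ collect the derivatives of $J,G_1,\dots,G_m$ at $(\bar y,u)$ in the direction $(w,h)$, and put $\Psi(w,h)=(\Psi_1(w,h),Hh)$. We look for $(\lambda,\eta)\ne0$ with $\lambda\ge0$ and

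$$
\lambda\cdot\Psi_1(Th,h)+\eta\cdot Hh\ge0\qquad\forall h\in\mathcal C. \tag{4.10}
$$

If the convex cone $H\mathcal C_0$ is not $\mathbb R^r$, it lies in a half-space, and (4.10) holds with $\lambda=0$ and some $\eta\ne0$.

Suppose now that $H\mathcal C_0=\mathbb R^r$. We claim that $\mathcal G$ does not meet $(-\infty,0)^{1+m}\times\{0\}$. Otherwise there would be $h_n\in\mathcal C_0$ such that $Hh_n\to0$ and $\Psi_1(Th_n,h_n)$ converges to a vector with negative components. Combining fixed preimages of the basis vectors and of their opposites, we find $h_n'\in\mathcal C_0$ with $Hh_n'=-Hh_n$ and $h_n'\to0$.

Since $T$ is Lipschitz, for large $n$ the direction $h=h_n+h_n'$ satisfies $Hh=0$ and $\Psi_1(Th,h)<0$ componentwise. For small $t>0$, the control $u+th$ is then feasible and has a smaller cost. This is a contradiction, and the claim is proved.

By Lemma 4.5, the two disjoint sets are convex. Separating them gives (4.10).

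Inequality (4.10) says that $u$ is stationary for the cost (2.11), so Theorem 2.2 provides the adjoint state.

Finally, assume the conditions in the last sentence of the theorem, and suppose that $\lambda_0=0$. Testing (4.10) with the given direction yields $\lambda=0$. Then $H\mathcal C_0=\mathbb R^r$ forces $\eta=0$, a contradiction. □

### 4.6. Proof of Proposition 2.7

In both examples $\omega=\Omega=(-1,1)$, $A=-d^2/dx^2$ and $f=0$.

i) Take $\psi(x)=-x^2$ and $u_a=-\infty$. Then $E=\Omega$ by Proposition 2.1. At $u=0$ we have $\bar y=\bar\xi=0$ and $\widehat S=S=\{\varphi\mid\varphi(0)\ge0\}$.

Let $\theta(x)=1-|x|$, so that $a(y,\theta)=2y(0)$. Define

$$
J(y,v)=(v,\theta)-2y(0)+\|v\|_{L^2}^{9/8},\qquad G_1(y,v)=-(v,\theta).
$$

Then $J(y(v),v)=\|v\|_{L^2}^{9/8}-(\xi(v),\theta)$, which is nonnegative if $\xi(v)=0$.

Let $v$ be feasible with $\xi(v)\ne0$, and write $y=y(v)$. There is a contact point $x_0$, and $x_0^2=-y(x_0)\le C\|v\|_{L^2}$. Hence

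$$
(\xi(v),\theta)\le2y(0)\le2\,(y(0)-y(x_0))\le C|x_0|^{1/2}\|y\|_V\le C\|v\|_{L^2}^{5/4}.
$$

So $u=0$ is a local minimizer.

The system for $\lambda_0J+\lambda_1G_1$ forces $p=(\lambda_1-\lambda_0)\theta$. The condition $p\in S$ gives $\lambda_1\ge\lambda_0$. The test function $\varphi=\theta$ gives $2(\lambda_1-\lambda_0)\le-2\lambda_0$. Therefore $\lambda_0=\lambda_1=0$.

ii) Take $\psi=0$, $U_{ad}=\{v\le0\}$ and $J(y,v)=\frac12\|y-1\|_{L^2}^2+\frac12\|v\|_{L^2}^2$. All admissible states vanish and $\xi(v)=-v$. So $E=\Omega$, the minimizer is $u=0$, and $\widehat S=K$.

A solution would satisfy $p\ge0$ and $a(\varphi,p)\le-\int_\Omega\varphi$ for all $\varphi\ge0$. The choice $\varphi=p$ gives $p=0$. Any nonzero $\varphi\ge0$ then gives a contradiction. □

### 4.7. Proof of Theorem 3.1

For a relatively open $D\subset\overline\Omega$, replace $H^1_0(D)$ with the closure $V(D)$, in $H^1(\Omega)$, of the smooth functions with compact support in $D$. The proofs in Sections 4.1, 4.2 and 4.5 depend on the setting only through the openness of $I$, relations (2.3)–(2.5), and the three facts at the start of Section 4.1. We check these.

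The set $I$ is relatively open by hypothesis, and locality is unchanged. The space $H^1(\Omega)$ is a regular Dirichlet space on $\overline\Omega$, and $\sigma$ does not charge sets of zero capacity. Hence (2.4) and (2.5) hold by [10, Sect. 3], and $V(D)$ is the space of functions vanishing q.e. outside $D$ [6, Sect. 4.4].

To prove (2.3), let $y=y(v)$ and $\xi=\xi(v)$. Since $K$ is a cone, $\xi\ge0$ and $\langle\xi,y\rangle=0$. For $z\ge0$ in $V$, put $z_n=(z-ny)^+$. Then $0\le z-z_n\le ny$, and the computation in (4.2) gives

$$
\langle\xi,z\rangle=\langle\xi,z_n\rangle=a(y,z_n)-(f+v,z_n)\le\frac{M^2\|z\|_V^2}{4\alpha n}+((f+v)^-,z).
$$

So $\xi$ has a density with respect to $\sigma$ that satisfies (2.3). In particular, $y$ solves a Neumann problem with $L^2$ data. Thus $y\in H^{3/2}(\Omega)$, which embeds in $C(\overline\Omega)$ for $k=2$.

It remains to prove unique continuation. Let $D$ be relatively open and connected, so that $D\cap\Omega$ is connected. Suppose that $a(\varphi,q)=0$ for all $\varphi\in V(D)$ and that $\sigma(D\cap\{q=0\})>0$. If the zero set has positive Lebesgue measure in $D$, the interior result applies.

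Otherwise it has positive surface measure in $D\cap\partial\Omega$. There $q$ is smooth up to the boundary and $\partial_\nu q=0$. At a density point $x_0$ of the boundary zero set, the trace of $q$ vanishes to infinite order, since a nonzero leading Taylor term would keep it nonzero in a cone. The equation $-\Delta q+q=0$ then shows, by induction on the number of normal derivatives, that all derivatives of $q$ vanish at $x_0$.

Even reflection in boundary normal coordinates extends $q$ to a solution of an elliptic equation with Lipschitz principal coefficients. By [1, 7], $q$ vanishes near $x_0$, and hence throughout $D$. □

## 5. CONCLUSION

For the obstacle problems of Section 2.1, localizing the control or bounding it from below does not destroy the multipliers. The Mignot–Puel system can fail only because it imposes signs on a part of the obstacle that never acts. Once that part is removed, the system describes first order optimality exactly and determines the adjoint state. In dimensions two and three, finitely many further constraints can be added without any independence assumption.

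The comparison in Lemma 4.1 requires that, outside the region $R$, the control can only be increased. Upper control bounds violate this requirement, and for them we have obtained only the conditional statement of Remark 4.4.

## REFERENCES

[1] N. Aronszajn, A. Krzywicki and J. Szarski, A unique continuation theorem for exterior differential forms on Riemannian manifolds. *Ark. Mat.* **4** (1962) 417–453.

[2] V. Barbu, *Optimal Control of Variational Inequalities*. Pitman, Boston (1984).

[3] M. Bergounioux and F. Mignot, Optimal control of obstacle problems: existence of Lagrange multipliers. *ESAIM: COCV* **5** (2000) 45–70.

[4] C. Clason, A. Domínguez Corella and J. Jauhiainen, Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem. arXiv:2610.21377 (2026).

[5] D.G. de Figueiredo and J.-P. Gossez, Strict monotonicity of eigenvalues and unique continuation. *Comm. Partial Differential Equations* **17** (1992) 339–346.

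[6] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, Berlin (2011).

[7] N. Garofalo and F.-H. Lin, Unique continuation for elliptic operators: a geometric-variational approach. *Comm. Pure Appl. Math.* **40** (1987) 347–366.

[8] F. Harder and G. Wachsmuth, The limiting normal cone of a complementarity set in Sobolev spaces. *Optimization* **67** (2018) 1579–1603.

[9] K. Ito and K. Kunisch, Optimal control of elliptic variational inequalities. *Appl. Math. Optim.* **41** (2000) 343–364.

[10] F. Mignot, Contrôle dans les inéquations variationnelles elliptiques. *J. Funct. Anal.* **22** (1976) 130–185.

[11] F. Mignot and J.-P. Puel, Optimal control in some variational inequalities. *SIAM J. Control Optim.* **22** (1984) 466–476.

[12] I. Neitzel and G. Wachsmuth, First-order conditions for the optimal control of the obstacle problem with state constraints. arXiv:2012.15324.

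[13] J. Outrata, J. Jarušek and J. Stará, On optimality conditions in control of elliptic variational inequalities. *Set-Valued Var. Anal.* **19** (2011) 23–42.

[14] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Math. Oper. Res.* **25** (2000) 1–22.

[15] G.M. Troianiello, *Elliptic Differential Equations and Obstacle Problems*. Plenum Press, New York (1987).

[16] G. Wachsmuth, Strong stationarity for optimal control of the obstacle problem with control constraints. *SIAM J. Optim.* **24** (2014) 1914–1932.

[17] G. Wachsmuth, Mathematical programs with complementarity constraints in Banach spaces. *J. Optim. Theory Appl.* **166** (2015) 480–507.

[18] G. Wachsmuth, Towards M-stationarity for optimal control of the obstacle problem with control constraints. *SIAM J. Control Optim.* **54** (2016) 964–986.
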